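# Global Convergence of the Approximate Bregman Proximal Gradient Algorithm with Singular Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm (ABPG) of Takahashi and Takeda minimizes a composite function $f+g$, using the Hessian of a kernel as a variable metric. Existing convergence theorems for ABPG need a $\mathcal C^2$ kernel and a locally Lipschitz $\nabla f$. They therefore exclude the $\ell_p$ problems with $1<p<2$ that motivated the method. We prove global convergence for tame nonconvex problems without these two assumptions, allowing the Hessian to blow up along the iterates. For kernels of $\ell_p$ type, every well-defined ABPG sequence has finite length, and its limit is stationary if $g$ is polyhedral. For nonpolyhedral $g$, the limit can be nonstationary for an open set of initial points. Drawing the first trial step of each line search at random removes this failure. For every strongly convex semialgebraic $\mathcal C^1$ kernel whose approximate Bregman distance gives an upper model of $f$, and every tame convex $g$, the iterates then converge almost surely to a stationary point from almost every initial point. We also obtain convergence rates.

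**Keywords:** composite nonconvex optimization, Bregman proximal gradient algorithms, singular kernels, Kurdyka–Łojasiewicz property, $\ell_p$ regularization

## 1 Introduction

Many estimation problems in machine learning and signal processing combine a differentiable loss with a regularizer or a constraint. They take the form
$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(x)+g(x),\tag{1.1}$$
where $f$ is $\mathcal C^1$ and possibly nonconvex, and $g$ is convex.

The Bregman proximal gradient algorithm [3] treats (1.1) without a global Lipschitz constant for $\nabla f$, by adapting a convex kernel $\phi$ to $f$. Its subproblem is often hard. Takahashi and Takeda [20] replaced the Bregman distance in that subproblem by the quadratic form of $\nabla^2\phi$ and added an Armijo line search. The resulting method is ABPG. Their main theorem [20, Section 4.3] gives convergence of the whole sequence to a stationary point. It assumes, among other things, that $g\equiv0$, that $\phi$ is $\mathcal C^2$, that $\nabla f$ is locally Lipschitz, and that $\Psi$ has the Kurdyka–Łojasiewicz (KL) property.

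Several works cover related settings. Fujiki et al. [10] admit a convex $g$ that is finite on the interior of the kernel's domain. They use a variant of ABPG with a comparison step taken from Bonettini et al. [4], and keep both smoothness assumptions. Bonettini et al. [5] study line-search methods through the forward–backward envelope when $f$ is analytic. Mukkamala and Ochs [17] allow the kernel to vary, provided that all accumulation points lie where the kernels have locally Lipschitz gradients. Chen and So [8] and Chen et al. [6] handle unbounded Hessians through a scaled KL inequality. They treat exact Bregman steps and separable kernels that are singular only on the boundary of their domain.

None of these results applies to the principal example of [20],
$$\phi(x)=\tfrac12\|x\|^2+\tfrac1p\|x\|_p^p,\qquad 1<p<2.\tag{1.2}$$
Its Hessian blows up on hyperplanes inside the domain, which the iterates may cross and approach. The usual bound on a subgradient by the step length then fails. A convergent sequence might also have a nonstationary limit, as with the spurious stationary points studied in [7].

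We resolve both difficulties; Table 1 summarizes the results. Theorem 12 covers the unmodified algorithm and contains the main theorem of [20]. Theorem 15 covers general semialgebraic kernels, and its only change to ABPG is a random first trial step.

**Table 1.** Convergence of the whole sequence. The first three rows assume the KL property and a locally Lipschitz $\nabla f$. The others assume tame data, and their stationarity claims use Assumption 6.

| Result | Kernel | Convex term $g$ | Conclusion |
|---|---|---|---|
| [20] | $\mathcal C^2$ | $g\equiv0$ | stationary limit |
| [10], modified ABPG | $\mathcal C^2$ | real-valued | stationary limit |
| Theorem 12(a) | $\mathcal C^2$ | arbitrary | stationary limit |
| Theorem 12(b) | $\mathcal C^1$ | real-valued | finite length |
| Theorem 12(c) | ridge, e.g. (1.2) | arbitrary | finite length; stationary limit for polyhedral $g$ |
| Proposition 18 | ridge | a nonpolyhedral example | nonstationary limit |
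| Theorem 15, randomized | $\mathcal C^1$, semialgebraic | arbitrary | finite length and stationary limit, almost surely |

Section 2 collects the tools we need, and Section 3 states the algorithm. Section 4 proves the convergence theorems. Section 5 treats $\ell_p$ problems and the counterexample.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $s_\pm=\max\{\pm s,0\}$, and $\log^-s=\max\{-\log s,0\}$. The lower density of $G\subset\mathbb N$ is $\liminf_{N}|G\cap[0,N)|/N$. Null sets refer to Lebesgue measure.

## 2 Preliminaries

### 2.1 Subdifferentials

If $f$ is $\mathcal C^1$ and $g$ is proper, lower semicontinuous and convex, the limiting subdifferential of $\Psi$ is $\partial\Psi=\nabla f+\partial g$, and its graph is closed. A point $x$ is *stationary* if $0\in\partial\Psi(x)$.

The function $g$ is *polyhedral* if its epigraph is a polyhedron. In that case $\partial g$ takes finitely many values, each a polyhedron, and $\partial g(y)\subset\partial g(x)$ for all $y$ close enough to a given $x\in\operatorname{dom}g$.

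### 2.2 Bregman Distances and Smooth Adaptable Property

Whenever the derivatives exist, put
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad \tilde D_h(y,x)=\tfrac12\langle\nabla^2h(x)(y-x),y-x\rangle.$$
For $h=\phi$ these are the Bregman distance and the approximate Bregman distance of [20]. The pair $(f,\phi)$ is *$L$-smooth adaptable* ($L$-smad) [3] if $L\phi\pm f$ are convex. This implies $D_f\le LD_\phi$.

### 2.3 Kurdyka–Łojasiewicz Property

Let $\Xi$ consist of the continuous concave functions $\psi:[0,\epsilon)\to\mathbb R_+$, for some $\epsilon>0$, that vanish at $0$ and are $\mathcal C^1$ with $\psi'>0$ on $(0,\epsilon)$. We call $\Psi$ a *KL function* if each $\bar x$ with $\partial\Psi(\bar x)\ne\emptyset$ admits $\psi\in\Xi$ such that
$$\psi'(\Psi(x)-\Psi(\bar x))\operatorname{dist}(0,\partial\Psi(x))\ge1\tag{2.1}$$
for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\epsilon$. If $\psi(s)=cs^{1-\theta_0}$ with $\theta_0\in[0,1)$, then $\theta_0$ is a *KL exponent* at $\bar x$.

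**Lemma 1** ([2, Lemma 6]). *Let a proper lower semicontinuous function $\Psi$ be constant on a compact set $\Omega$ and have the KL property at each point of $\Omega$. Then (2.1) holds with a single $\psi$ and $\epsilon$ on a neighborhood of $\Omega$.*

### 2.4 Tame Functions

*Definable* means definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. A set or function is *tame* if its restriction to every ball is definable. Semialgebraic functions, real-analytic functions on $\mathbb R^n$ and the powers $|s|^p$, $p>0$, are tame. So are sums of tame functions and their compositions with affine maps.

**Lemma 2** (see [9]).

1. *Derivatives, partial infima and unique minimizers of definable functions are definable. A definable family of nonempty sets has a definable selection.*
2. *A definable map on a subset of $\mathbb R^n$ is $\mathcal C^1$ on an open set that covers its domain up to a null set.*
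3. *A definable function $u:(0,1)\to\mathbb R$ is $\mathcal C^1$, monotone and of constant sign on some $(0,\epsilon)$. Hence $\|\dot z\|$ is integrable near $0$ for every bounded definable curve $z$.*
4. *Such a function $u$ either vanishes near $0$ or satisfies $u(r)/r^\gamma\to c\ne0$ as $r\downarrow0$, for some $c,\gamma\in\mathbb R$.*

## 3 The Algorithm

The following assumption is in force throughout. As in the global convergence theorems of [20], the kernel has full domain.

**Assumption 3.**

1. $f:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$, $g$ is proper, lower semicontinuous and convex, and $\Psi$ has bounded sublevel sets.
2. $\phi:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and $\sigma$-strongly convex. It is $\mathcal C^2$ on an open set $U$ whose complement is null.

**Definition 4.** We call $\phi$ a *ridge kernel* if
$$\phi(x)=\phi_0(x)+\sum_{i=1}^m h_i(\ell_i(x)),\qquad \ell_i(x)=\langle a_i,x\rangle-b_i,\quad a_i\neq0,$$
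where $\phi_0$ is tame, convex and $\mathcal C^2$, and each $h_i$ is tame, convex, $\mathcal C^1$ on $\mathbb R$ and $\mathcal C^2$ off $0$, with $sh_i''(s)\to0$ as $s\to0$. For such a kernel we take $U=\{x:\ell_i(x)\ne0\text{ for all }i\}$.

The kernel (1.2) and the nonseparable kernel $\frac12\|x\|^2+\frac1p\|Ax-b\|_p^p$ are ridge kernels.

**Remark 5.** Restricting all data to the affine hull of $\operatorname{dom}g$ changes neither the iteration below nor the stationary points. Our results may be applied after this restriction, and "almost every" then refers to that hull.

### 3.1 Approximate Bregman Proximal Gradient Algorithm

Fix $\lambda>0$. For $x\in U\cap\operatorname{dom}g$, write $\|d\|_x^2=\langle\nabla^2\phi(x)d,d\rangle$ and define
$$d(x)=\operatorname*{argmin}_d\Big\{\langle\nabla f(x),d\rangle+g(x+d)+\frac1{2\lambda}\|d\|_x^2\Big\},\tag{3.1}$$
$$y(x)=x+d(x),\qquad q(x)=\tfrac1\lambda\nabla^2\phi(x)d(x),\qquad \Delta(x)=g(x)-g(y(x))-\langle\nabla f(x),d(x)\rangle.$$
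We call $\Delta(x)$ the *predicted decrease*. The values at $x^k$ are denoted by $d^k,y^k,q^k,\Delta_k$.

> **Algorithm 1 (ABPG).** Choose $x^0\in U\cap\operatorname{dom}g$ and $\alpha,\eta\in(0,1)$. For $k=0,1,2,\dots$:
>
> 1. Compute $d^k$ and choose a first trial step $\tau_k\in[1/2,1]$.
> 2. Let $t_k$ be the largest $t\in\{\tau_k,\tau_k\eta,\tau_k\eta^2,\dots\}$ with $\Psi(x^k+td^k)\le\Psi(x^k)-\alpha t\Delta_k$.
> 3. Set $x^{k+1}=x^k+t_kd^k$.

The choice $\tau_k\equiv1$ is the algorithm of [20]. *Randomized ABPG* draws the $\tau_k$ independently and uniformly from $[1/2,1]$. A sequence is *regular* if every $x^k$ lies in $U$, so that every step is defined. Its accumulation points need not lie in $U$.

## 4 Convergence Analysis

For stationarity and rates, we use a local form of smooth adaptability with respect to $\tilde D_\phi$.

**Assumption 6.** For every compact set $K$ there is $L_K>0$ such that $D_f(y,x)\le L_K\tilde D_\phi(y,x)$ for all $x\in K\cap U$ and $y\in K$.

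By strong convexity of $\phi$, this holds whenever $\nabla f$ is locally Lipschitz. It is thus implied by the hypotheses of [20]. It also holds for the usual singular kernels.

**Example 7.** Let $1<p<2$. For $h(z)=\|z\|^p$ and $z\ne0$, concavity of $s\mapsto s^{p/2}$ and the bound $\nabla^2h(z)\succeq p(p-1)\|z\|^{p-2}I$ give
$$D_h(z',z)\le\tfrac p2\|z\|^{p-2}\|z'-z\|^2\le\tfrac1{p-1}\tilde D_h(z',z).\tag{4.1}$$
The first inequality is the classical majorization behind reweighted least squares.

For $h(z)=\|z\|_p^2$ and $z$ with no zero entry, put $W=\|z\|_p^{2-p}\operatorname{diag}(|z_i|^{p-2})$. Hölder's inequality gives $h(z')\le\langle Wz',z'\rangle$, with equal values and gradients at $z$. Since $\nabla^2h(z)\succeq2(p-1)W$, again $D_h\le\tilde D_h/(p-1)$.

Consequently, the $L$-smad property implies Assumption 6 whenever $\phi$ is a convex $\mathcal C^2$ function plus a positive combination of such terms $h(Ax-b)$, with $U$ excluding their singular points.

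### 4.1 Properties of the Algorithm

Let $\mathcal L=\{x:\Psi(x)\le\Psi(x^0)\}$, a compact set. The next estimates are standard for line-search methods; compare [10, 20].

**Lemma 8.** *For $x\in\mathcal L\cap U$,*
$$-\nabla f(x)-q(x)\in\partial g(y(x)),\qquad \lambda\Delta(x)\ge\|d(x)\|_x^2\ge\sigma\|d(x)\|^2.\tag{4.2}$$
*The line search terminates, and some closed ball $K$ contains $\mathcal L$ and $y(\mathcal L\cap U)$. Under Assumption 6, every step satisfies*
$$t_k\ge t_{\min}:=\min\{1/2,\ 2\eta(1-\alpha)/(\lambda L_K)\},$$
*and $\Delta_k\to0$ and $d^k\to0$ along every regular sequence.*

*Proof.* The inclusion is the optimality condition of (3.1). It gives $g(x)\ge g(y)+\langle\nabla f(x)+q,d\rangle$, that is, $\Delta\ge\langle q,d\rangle$. This proves (4.2).

The function $g$ has an affine minorant and is bounded above on $\mathcal L$. Hence $\Delta\le c(1+\|d\|)$ on $\mathcal L\cap U$ for some $c$, and (4.2) shows that $d$ is bounded there.

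For $t\in(0,1]$, convexity of $g$ gives
$$\Psi(x+td)-\Psi(x)\le-t\Delta+D_f(x+td,x),\tag{4.3}$$
with equality at $t=1$. The last term is $o(t)$, so the search terminates if $d\ne0$. If $d=0$, the first trial is accepted.

Under Assumption 6, the last term in (4.3) is at most $\lambda L_Kt^2\Delta/2$. Every trial $t\le2(1-\alpha)/(\lambda L_K)$ is therefore accepted, which gives $t_k\ge t_{\min}$. Finally, $\alpha t_{\min}\sum_k\Delta_k\le\Psi(x^0)-\min\Psi$. ∎

For a regular sequence, put $\zeta=\lim_k\Psi(x^k)$ and $r_k=\Psi(x^k)-\zeta$. Then
$$r_k-r_{k+1}\ge\alpha t_k\Delta_k.\tag{4.4}$$
If some $r_k=0$, then $d^k=0$ and the sequence stays at the stationary point $x^k$. All convergence claims are then immediate, so we assume $r_k>0$ when proving them. We say that the sequence has *finite length* if
$$\sum_k\|x^{k+1}-x^k\|_{x^k}<\infty.$$
By strong convexity, this implies finite Euclidean length and hence convergence.

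**Lemma 9.** *Let $\{x^k\}$ be regular.*

1. *If $\psi\in\Xi$ and $\psi'(r_k)\sqrt{\Delta_k}\ge1$ for all large $k$, the sequence has finite length.*
2. *Let Assumption 6 hold, $c>0$ and $\theta\in[1/2,1)$. If $\Delta_k\ge cr_k^{2\theta}$ for all $k$ in a set of positive lower density, the sequence has finite length. Its limit $x^*$ satisfies*
$$\|x^k-x^*\|=\begin{cases}O(\omega^k)\text{ for some }\omega\in(0,1),&\theta=1/2,\\ O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases}\tag{4.5}$$

*Proof.* (1) By concavity, (4.4) and (4.2),
$$\psi(r_k)-\psi(r_{k+1})\ge\alpha t_k\psi'(r_k)\Delta_k\ge\alpha t_k\sqrt{\Delta_k}\ge\alpha\lambda^{-1/2}\|x^{k+1}-x^k\|_{x^k}.$$
Summing over $k$ proves the claim.

(2) On the given index set, $r_{k+1}\le r_k-c'r_k^{2\theta}$ with $c'=\alpha t_{\min}c$. At the other indices, $r_{k+1}\le r_k$. If $\theta=1/2$, it follows that $r_k$ decays geometrically. If $\theta>1/2$, convexity gives $r_{k+1}^{1-2\theta}\ge r_k^{1-2\theta}+(2\theta-1)c'$ on the index set, so $r_k=O(k^{-1/(2\theta-1)})$.

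By (4.2) and (4.4), $\|x^{j+1}-x^j\|_{x^j}^2\le(\lambda/\alpha)(r_j-r_{j+1})$. The Cauchy–Schwarz inequality yields
$$\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|_{x^j}\le\sqrt{\lambda kr_k/\alpha}.$$
Adding these bounds for $k,2k,4k,\dots$ gives finite length and (4.5). ∎

Regularity is generic. The argument is the usual one for avoiding null sets; see, for example, [18].

**Proposition 10.** *Let $f,g,\phi,U$ be tame. For all but countably many $\tau\in[1/2,1]$, ABPG with $\tau_k\equiv\tau$ is regular for almost every $x^0\in\operatorname{dom}g$. If $g\equiv0$, the same holds with $\tau_k\equiv1$ for all but countably many $\lambda$.*

*Proof.* On each sublevel set, Lemma 8 shows that (3.1) involves only the restrictions of the data to a ball. Thus $d$ is definable there. By Lemma 2, it is $\mathcal C^1$ on an open set $V$ of full measure in $\operatorname{dom}g$.

Each point of $V$ lies in at most $n$ of the sets $Z_t=\{x\in V:\det(I+t\,d'(x))=0\}$. Hence only countably many $Z_t$ have positive measure. For every other $t$, the map $T_t(x)=x+td(x)$ is a local diffeomorphism off a null set, so preimages of null sets under $T_t$ are null.

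Choose $\tau$ such that no $\tau\eta^j$ is exceptional. The initial points of nonregular sequences lie in the preimages of $\mathbb R^n\setminus U$ under the countably many finite compositions of the maps $T_{\tau\eta^j}$. They therefore form a null set. If $g\equiv0$, then $T_t$ depends on $(\lambda,t)$ only through $\lambda t$, which gives the last claim. ∎

### 4.2 A Łojasiewicz Inequality for the Predicted Decrease

Following Kurdyka's proof of the gradient inequality [15], we examine a definable curve of nearly worst points. Along this curve, the unbounded Hessian can be absorbed into the derivative of the bounded map $\nabla\phi$.

**Proposition 11.** *Let $f,g,\phi,U$ be tame. Let $S=\{x\in\mathcal L\cap U:\|q(x)\|\le M\}$ for some $M<\infty$, or let $\phi$ be a ridge kernel and $S=\mathcal L\cap U$. For every $\zeta\in\mathbb R$ there are $c,\epsilon>0$ and $\theta\in[1/2,1)$ such that*
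$$\Delta(x)\ge c\,(\Psi(x)-\zeta)^{2\theta}\qquad\text{for all }x\in S\text{ with }0<\Psi(x)-\zeta<\epsilon.\tag{4.6}$$

*Proof.* As in the previous proof, $d,q,\Delta$ are definable on $\mathcal L\cap U$, and so is $S$. The sets $S_r=\{x\in S:\Psi(x)=\zeta+r\}$ are either empty for all small $r>0$ or nonempty for all small $r>0$. Only the second case needs proof. Choose a definable curve $x(r)\in S_r$ with
$$\Delta(x(r))\le\inf_{S_r}\Delta+r^2.\tag{4.7}$$
Regard $d,y,q,\Delta$ as functions of $r$. All statements below concern small $r>0$, where the definable functions involved are $\mathcal C^1$.

We claim that $\Delta>0$ and that $\Delta^{-1/2}$ is integrable near $0$. This is clear if $\Delta\ge r/4$ near $0$. Otherwise $0\le\Delta<r/4$ near $0$, and $d\to0$ by (4.2). The function $\dot\Delta-1/2$ has constant sign near $0$, and a positive sign would give $\Delta>r/2$. Thus $\dot\Delta\le1/2$.

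Put $u(r)=\nabla f(x(r))$ and $w(r)=\nabla\phi(x(r))$. By (4.2), the function $s\mapsto g(y(s))+\langle u(r)+q(r),y(s)\rangle$ is minimized at $s=r$. Hence
$$\tfrac{d}{dr}g(y)=-\langle u+q,\dot x+\dot d\rangle.$$
Now differentiate the identity $\zeta+r-\Delta=f(x)+\langle u,d\rangle+g(y)$. Symmetry of the Hessian gives $\langle q,\dot x\rangle=\lambda^{-1}\langle\dot w,d\rangle$, so
$$\tfrac12\le1-\dot\Delta=\langle\dot u-\lambda^{-1}\dot w,d\rangle-\langle q,\dot d\rangle.\tag{4.8}$$

To bound the last term, we use a bounded definable curve $q_0$ with
$$\langle q_0,d\rangle\ge0,\qquad\langle q-q_0,\dot d\rangle\ge0.$$
If $\|q\|\le M$, take $q_0=q$. For a ridge kernel, take $q_0=\lambda^{-1}\nabla^2\phi_0(x)d$. Then
$$\langle q-q_0,\dot d\rangle=\frac1{2\lambda}\sum_ih_i''(\ell_i(x))\,\frac{d}{dr}\langle a_i,d\rangle^2\ge0,$$
because a nonnegative definable function that tends to $0$ as $r\downarrow0$ is nondecreasing near $0$.

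The same observation applies to $\langle q_0,d\rangle$. It gives $-\langle q,\dot d\rangle\le-\langle q_0,\dot d\rangle\le\langle\dot q_0,d\rangle$. With $z=u-\lambda^{-1}w+q_0$, we obtain from (4.8) and (4.2) that
$$\tfrac12\le\langle\dot z,d\rangle\le\|\dot z\|\sqrt{\lambda\Delta/\sigma}.$$
The curve $z$ is definable, and it is bounded because $f$ and $\phi$ are $\mathcal C^1$. So $\|\dot z\|$ is integrable near $0$, and the claim follows.

By Lemma 2(4), $\Delta(x(r))/r^\gamma\to c_0>0$ for some $\gamma$, and integrability forces $\gamma<2$. By (4.7), $\inf_{S_r}\Delta\ge c_0r^\gamma/2$ for small $r$. Take $2\theta=\max\{1,\gamma\}$. ∎

### 4.3 Global Convergence

**Theorem 12 (Global convergence of ABPG).** *Let $\{x^k\}$ be a regular sequence generated by Algorithm 1, with any choice of the $\tau_k$. Suppose that one of the following holds:*

- *(a) $U=\mathbb R^n$, $\nabla f$ is locally Lipschitz, and $\Psi$ is a KL function;*
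- *(b) $f,g,\phi,U$ are tame and $g$ is real-valued;*
- *(c) $f,g$ are tame and $\phi$ is a ridge kernel.*

*Then:*

1. *The sequence has finite length and converges to a point $x^*\in\operatorname{dom}g$.*
2. *Under Assumption 6, $x^*$ is stationary if $x^*\in U$. In case (a), $x^*$ is therefore always stationary.*
3. *Under Assumption 6, $x^*$ is stationary if $\phi$ is a ridge kernel and $g$ is polyhedral, whether or not $x^*\in U$.*

*Proof.* (1) In case (b), $\partial g$ is bounded on $K$, so $q$ is bounded on $\mathcal L\cap U$ by (4.2). In cases (b) and (c), Proposition 11 thus gives $\Delta_k\ge cr_k^{2\theta}$ for all large $k$. Lemma 9(1) applies with $\psi$ a multiple of $s^{1-\theta}$.

In case (a) we apply the KL inequality at $y^k$, as in [4, 10], but without their comparison step. Assumption 6 holds, so $\Delta_k\to0$. On $K$, the gradient $\nabla f$ is Lipschitz and $\nabla^2\phi$ is bounded. By (4.2) and the equality in (4.3) at $t=1$, there is $A>0$ with
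$$|\Psi(y^k)-\Psi(x^k)|\le A\Delta_k,\qquad\operatorname{dist}(0,\partial\Psi(y^k))\le A\sqrt{\Delta_k}.$$

Let $\Omega$ be the set of accumulation points of $\{y^k\}$. It is compact and consists of stationary points. If $y^{k_j}\to\bar y$, then $g(y^{k_j})\to g(\bar y)$, by lower semicontinuity and the boundedness of the subgradients in (4.2). Hence $\Psi\equiv\zeta$ on $\Omega$, and Lemma 1 provides a function $\psi_0$.

For large $k$, either $\Delta_k\ge r_k/(2A)$, or $\Psi(y^k)-\zeta>r_k/2$. In the second case, concavity of $\psi_0$ gives $A\psi_0'(r_k/2)\sqrt{\Delta_k}\ge1$. In both cases,
$$\psi'(r_k)\sqrt{\Delta_k}\ge1\qquad\text{for}\qquad\psi(s)=2A\psi_0(s/2)+2\sqrt{2As},\tag{4.9}$$
and Lemma 9(1) applies. In all three cases the limit lies in the closed set $\mathcal L\subset\operatorname{dom}g$.

(2) We have $d^k\to0$ and $\nabla^2\phi(x^k)\to\nabla^2\phi(x^*)$, so $q^k\to0$. Pass to the limit in (4.2).

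(3) We show that a nonstationary singular point repels the iterates. Kuhn [14] used such an effect for the isolated singularities of Weiszfeld's method. Here several singular hyperplanes may meet at $x^*$.

Translate so that $x^*=0$, and suppose that $0\notin\partial\Psi(0)$. By Lemma 8, $d^k\to0$ and $y^k\to0$. Define
$$J_k=\{i:\ \ell_i(0)=0,\ \ t_k|\langle a_i,d^k\rangle|>|\langle a_i,x^k\rangle|\},$$
$$C_k=\Big\{-\sum_{i\in J_k}\mu_i\langle a_i,d^k\rangle a_i:\ \mu_i\ge0\Big\},\qquad F_k=\nabla f(0)+\partial g(y^k).$$
The cone $C_k$ depends only on $J_k$ and on signs. So only finitely many pairs of polyhedra $(C_k,F_k)$ occur. Also $F_k\subset\partial\Psi(0)$ for large $k$.

Consider the expansion
$$\lambda q^k=\nabla^2\phi_0(x^k)d^k+\sum_ih_i''(\ell_i(x^k))\langle a_i,d^k\rangle a_i.$$
The first term and the terms with $\ell_i(0)\ne0$ tend to $0$. If $\ell_i(0)=0$ and $i\notin J_k$, the $i$th term has norm at most $\|a_i\|\,h_i''(\ell_i(x^k))|\ell_i(x^k)|/t_{\min}$, which also tends to $0$. Thus $\operatorname{dist}(-q^k,C_k)\to0$. By (4.2), $\operatorname{dist}(-q^k,F_k)\to0$ as well.

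Disjoint polyhedra have positive distance. Therefore $C_k\cap F_k\ne\emptyset$ for all large $k$. Choose $v^k\in C_k\cap F_k$ depending only on the pair $(C_k,F_k)$. Since $v^k\in\partial\Psi(0)$, it is nonzero.

For $i\in J_k$, the numbers $\langle a_i,x^{k+1}\rangle$ and $\langle a_i,d^k\rangle$ are nonzero and have the same sign. As $v^k\in C_k\setminus\{0\}$, this gives
$$\langle v^k,d^k\rangle<0,\qquad\langle v^k,y^k\rangle\le\langle v^k,x^{k+1}\rangle<0.\tag{4.10}$$

Let $\mathcal V\subset\partial\Psi(0)$ be the finite set of vectors that equal $v^k$ for infinitely many $k$. For large $k$ we have $v^k\in\mathcal V$, and monotonicity of $\partial g$ between $y^k$ and $0$ gives
$$\langle v,y^k\rangle\le\langle v^k,y^k\rangle<0\qquad\text{for all }v\in\mathcal V.\tag{4.11}$$
Fix $v\in\mathcal V$. By (4.10), $\langle v,x^{k+1}\rangle<0$ at a large index $k$ with $v^k=v$. This sign persists by (4.11), since each $x^{j+1}$ lies on the segment $[x^j,y^j]$. Hence the convex function $\chi(x)=\max_{v\in\mathcal V}\langle v,x\rangle$ satisfies $\chi(x^k)<0$ for all large $k$.

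Finally, (4.10) and (4.11) give
$$\chi(y^k)=\langle v^k,y^k\rangle\le\langle v^k,x^k\rangle\le\chi(x^k),$$
so $\chi(x^{k+1})\le\chi(x^k)$. An eventually negative and nonincreasing sequence cannot tend to $\chi(0)=0$. This contradiction proves (3). ∎

### 4.4 Global Convergence: Randomized Line Search

Statement (3) fails for general convex $g$ (Proposition 18). We now show that randomization restores it, for general semialgebraic kernels. The idea is that a large $q^k$ forces a certain polynomial to grow by a large factor in one step. A random step shrinks a polynomial by only a bounded factor on average. Since the polynomial is bounded on $\mathcal L$, $q^k$ cannot be large too often.

The first lemma is a Bernstein-type inequality. Its use of valence bounds for algebraic functions is classical [11, 19].

**Lemma 13.** *Let $w:\mathbb R^n\to\mathbb R$ be continuous and semialgebraic. There are $A,m>0$ and, for all but finitely many $\nu\in\mathbb R$, a nonzero real polynomial $P_\nu$ of degree at most $m$ with the following property. If $x,d\in\mathbb R^n$, $w$ is differentiable at $x$, and $P_\nu(x+sd)\ne0$ for all complex $s$ with $|s|<\rho$, then*
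$$\rho\,|\langle\nabla w(x),d\rangle|\le A\,|w(x)-\nu|.$$

*Proof.* The graph of $w$ is semialgebraic with empty interior. It therefore lies in the zero set of a nonzero square-free polynomial $Q(x,u)$, which must depend on $u$. Let $e$ be its total degree.

The resultant $R(x)$ of $Q$ and $\partial_uQ$ with respect to $u$ is a nonzero polynomial. At every complex point $z$ with $R(z)\ne0$, the polynomial $Q(z,\cdot)$ has full degree and simple roots. Put $P_\nu=R\cdot Q(\cdot,\nu)$. Its degree is bounded independently of $\nu$, and it is nonzero for all but finitely many $\nu$.

Suppose that $P_\nu(x+sd)\ne0$ on the disc $|s|<\rho$. The disc is simply connected, so the roots of $Q(x+sd,\cdot)$ form holomorphic branches on it that never meet. By continuity, $w(x+sd)$ agrees with one branch $u(s)$ for real $s$. This branch omits the value $\nu$. We may assume that it is nonconstant.

The branch takes each value $v\in\mathbb C$ at most $e$ times. To see this, factor the nonzero polynomial $Q(x+sd,u)$ as $(u-v)^j\hat Q(s,u)$ with $\hat Q(\cdot,v)\not\equiv0$. Then $\hat Q(s,u(s))\equiv0$, so every solution of $u(s)=v$ is a root of $\hat Q(\cdot,v)$.

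Let $\Lambda$ be a holomorphic logarithm of $u-\nu$. Its image contains no disc of radius greater than $\pi e$. Indeed, such a disc contains $e+1$ points that are congruent modulo $2\pi\mathrm i$, and $u$ would take the same value at their preimages. On the other hand, Bloch's theorem says that the image contains a disc of radius $b\rho|\Lambda'(0)|$, where $b>0$ is an absolute constant. Hence $\rho|u'(0)|\le(\pi e/b)|u(0)-\nu|$. ∎

**Lemma 14.** *Let Assumption 6 hold. Let $P$ be a real polynomial of degree at most $m$, where $m\ge1$, that vanishes outside $U$ and satisfies $P(x^0)\ne0$. Then randomized ABPG is almost surely regular. Moreover, there is $\rho>0$, depending only on $m$, $\eta$ and $t_{\min}$, such that*
$$G=\{k:\ P(x^k+sd^k)\ne0\text{ for all complex }s\text{ with }|s|<\rho\}$$
*almost surely has lower density at least $1/2$.*

*Proof.* Let $J$ be the number of integers $j\ge0$ with $\eta^j\ge t_{\min}$. By Lemma 8, $t_k=\tau_k\eta^j$ for some $j<J$. Let $\mathcal F_k$ be generated by $\tau_0,\dots,\tau_{k-1}$; it determines $x^k$ and $d^k$.

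If $P(x^k)\ne0$, then
$$P(x^k+td^k)=P(x^k)\prod_l(1-t/s_l)\tag{4.12}$$
with at most $m$ nonzero complex roots $s_l$. Only finitely many values of $\tau_k$ can give $P(x^{k+1})=0$. By induction, almost surely $P(x^k)\ne0$ for all $k$, and the sequence is regular.

Let $\tau$ be uniform on $[1/2,1]$, $s\in\mathbb C\setminus\{0\}$ and $0<\epsilon\le1/2$. The inequality $|1-\tau/s|\le\epsilon$ implies $|s|\le2$, and hence $|s-\tau|\le2\epsilon$. Its probability is thus at most $8\epsilon$, a bound that is trivial for $\epsilon>1/2$. Consequently,
$$\mathbb E\big[(\log^-|1-\tau/s|)^2\big]\le\int_0^\infty16\,v\exp(-v)\,dv=16.$$

The accepted index $j$ depends on $\tau_k$, so we sum over all its possible values and put
$$Y_k=\sum_{j<J}\sum_l\log^-|1-\tau_k\eta^j/s_l|.$$
Minkowski's inequality gives $\mathbb E[Y_k^2\mid\mathcal F_k]\le\Gamma^2$ with $\Gamma=4mJ$. By the strong law for martingale differences with bounded variances, $\limsup_NN^{-1}\sum_{k<N}Y_k\le\Gamma$ almost surely.

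Set $\rho=t_{\min}/(1+\exp(2\Gamma))$. If $k\notin G$, some root has $|s_l|<\rho$, and then $|1-t_k/s_l|\ge\exp(2\Gamma)$. Taking logarithms in (4.12) and summing, we get
$$\log|P(x^N)|-\log|P(x^0)|\ge2\Gamma\,|\{k<N:k\notin G\}|-\sum_{k<N}Y_k.$$
The left side is bounded above because $x^N\in\mathcal L$. Divide by $N$ and let $N\to\infty$. ∎

**Theorem 15 (Global convergence of randomized ABPG).** *Let Assumption 6 hold, let $f,g$ be tame, and let $\phi,U$ be semialgebraic. There is a null set $\mathcal N$, depending only on $\phi$ and $U$, with the following property. For all $\lambda>0$, $\alpha,\eta\in(0,1)$ and $x^0\in\operatorname{dom}g\setminus\mathcal N$, the sequence generated by randomized ABPG almost surely is regular, has finite length, and converges to a stationary point of (1.1).*

*Proof.* The complement of $U$ is a semialgebraic null set, so some nonzero polynomial $P^U$ vanishes on it. Apply Lemma 13 to each function $\partial_i\phi$, obtaining polynomials $P_{i,\nu_i}$. Let $\mathcal Q$ be the set of $\nu\in\mathbb Q^n$ with no exceptional coordinate. It is countable and dense in $\mathbb R^n$. For $\nu\in\mathcal Q$, put
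$$P_\nu=P^U\prod_{i=1}^nP_{i,\nu_i},\qquad\mathcal N=\bigcup_{\nu\in\mathcal Q}\{x:P_\nu(x)=0\}.$$
The set $\mathcal N$ is null, and the degrees of the $P_\nu$ are uniformly bounded.

Let $x^0\in\operatorname{dom}g\setminus\mathcal N$. Almost surely, the conclusions of Lemma 14 hold for all $\nu\in\mathcal Q$ at once, with the same $\rho$. Fix such a realization. By Lemma 13, each $\nu\in\mathcal Q$ has an index set $G_\nu$ of lower density at least $1/2$ such that
$$\|q^k\|\le A'\|\nabla\phi(x^k)-\nu\|\qquad\text{for all }k\in G_\nu,\tag{4.13}$$
where $A'$ does not depend on $\nu$.

First fix one $\nu$. Since $\nabla\phi$ is bounded on $\mathcal L$, (4.13) gives $\|q^k\|\le M$ on $G_\nu$ for some $M$. Proposition 11 yields $\Delta_k\ge cr_k^{2\theta}$ for all large $k\in G_\nu$. By Lemma 9(2), the sequence has finite length and converges to some $x^*$.

Now (4.13) gives $\liminf_k\|q^k\|\le A'\|\nabla\phi(x^*)-\nu\|$ for every $\nu\in\mathcal Q$. Since $\mathcal Q$ is dense, $\liminf_k\|q^k\|=0$. Also $y^k\to x^*$ by Lemma 8. Passing to the limit in (4.2) along a subsequence with $q^k\to0$ gives $0\in\partial\Psi(x^*)$. ∎

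The rates have the form familiar from [1].

**Theorem 16 (Rate of convergence).** *Let Assumption 6 hold. In cases (b) and (c) of Theorem 12, and almost surely in Theorem 15, the estimate (4.5) holds with the exponent $\theta$ of (4.6). In case (a), it holds with $\theta=\max\{\theta_0,1/2\}$ if $\Psi$ has KL exponent $\theta_0$ at $x^*$.*

*Proof.* The proofs above verify the hypothesis of Lemma 9(2). In case (a), note that $\Omega=\{x^*\}$ and use (4.9) with $\psi_0(s)=cs^{1-\theta_0}$. ∎

## 5 Applications and a Counterexample

### 5.1 The $\ell_p$ Regularized and $\ell_p$ Loss Problems

Let $p_i\in(1,2)$ and $\mu_i,\kappa_i>0$, and consider
$$f=f_0+\sum_i\mu_i|\ell_i|^{p_i},\qquad\phi=\tfrac12\|\cdot\|^2+\sum_i\kappa_i|\ell_i|^{p_i}.$$

**Corollary 17.** *Let $f_0$ be real analytic, let $g$ be polyhedral, and let $\Psi$ have bounded sublevel sets. Then every regular ABPG sequence converges to a stationary point. If $f_0(x)=\frac12\|Bx-b\|^2$, it converges linearly to a global minimizer.*

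*Proof.* Assumption 6 holds by (4.1), since $\nabla f_0$ is locally Lipschitz. Theorem 12 gives a stationary limit $x^*$.

In the least squares case $\Psi$ is convex, so $x^*$ is a minimizer. Also $\zeta=\Psi(x^*)$, because $g$ is continuous on its domain. We use an error bound argument in the style of Luo and Tseng [16]. For $x\in\mathcal L\cap U$ near $x^*$, write
$$r:=\Psi(x)-\zeta=D_f(x,x^*)+e(x),\qquad e(x)=\langle\nabla f(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0.$$
Let $E$ be the matrix formed by $B$ and the rows $a_i^{\mathsf T}$. The functions $|s|^{p_i}$ are strongly convex on bounded intervals, so $\|E(x-x^*)\|^2=O(r)$.

The polyhedron $X=\{z:Ez=Ex^*,\ e(z)\le0\}$ contains $x^*$ and consists of minimizers. Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Hence the projection $\bar x$ of $x$ onto $X$ satisfies $\|x-\bar x\|^2=O(r)$.

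This bound also holds in the singular norm. If $\ell_i(x^*)\ne0$, the $i$th weight in $\nabla^2\phi(x)$ is bounded. If $\ell_i(x^*)=0$, then $\ell_i(\bar x)=0$, and the $i$th term of $\|x-\bar x\|_x^2$ is a constant times $|\ell_i(x)|^{p_i}\le D_f(x,x^*)/\mu_i$. Thus $\|x-\bar x\|_x^2\le Ar$ for some constant $A\ge\lambda$.

Compare $d(x)$ in (3.1) with $s(\bar x-x)$ for $s=\lambda/A$. Convexity of $f$ and $g$ gives
$$-\Delta(x)\le-sr+\frac{s^2Ar}{2\lambda}=-\frac{\lambda r}{2A}.$$
Lemma 9(2) applies with $\theta=1/2$. ∎

With Proposition 10 and Remark 5, this covers the $p=1.1$ problems of [20, Sections 5.1–5.3], provided that the matrix in the $\ell_p$ loss has full column rank. For all but countably many $\lambda$, the original ABPG converges linearly on them from almost every feasible point. For related reweighted least squares methods in convex $\ell_p$ regression, see [13, Section 6].

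### 5.2 A Nonstationary Limit

Write points of $\mathbb R^3$ as $(x_1,x_2,z)$, let $N(x)=|x_1|^{5/4}+|x_2|^{5/4}$, and put
$$f=\tfrac45N(x)+\tfrac34z^2,\qquad g=\max\{z_+^2-x_1,\ z_-^2-x_2\},\qquad\phi=\tfrac12(x_1^2+x_2^2+z^2)+\tfrac{16}5N(x).$$
These functions are convex and semialgebraic, $\phi$ is a ridge kernel, and $(f,\phi)$ is $\frac32$-smad. Assumptions 3 and 6 hold.

**Proposition 18.** *Let $\lambda=1$, $\alpha\le1/4$ and $\tau_k\equiv1$. For some $\epsilon>0$, every initial point in $(0,\epsilon)^2\times(1,2)$ generates a regular sequence that converges to the origin. The origin is not stationary.*

*Proof.* We have $\Psi(s,s,0)=\frac85s^{5/4}-s<\Psi(0)$ for small $s>0$. By convexity, the origin is not stationary.

The Hessian of $\phi$ is $\operatorname{diag}(1+|x_1|^{-3/4},\,1+|x_2|^{-3/4},\,1)$. By (4.1) and (4.2), the term $D_f$ in (4.3) at $t=1$ is at most
$$\tfrac12\sum_{i=1}^2|x_i|^{-3/4}d_i^2+\tfrac34d_3^2\le\tfrac34\Delta.$$
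Thus the unit step is always accepted.

Suppose that $x_1,x_2\in(0,1)$ and $z<0$. If $g$ is replaced by its first piece, the subproblem gives the next point
$$\hat x_1=\frac{1+x_1}{1+x_1^{-3/4}}\in(0,x_1^{3/4}],\qquad\hat x_2=\frac{x_2}{1+x_2^{-3/4}}\in(0,x_2^{7/4}],\qquad\hat z=-\frac z6.$$
If $\hat x_1<\hat z^2$, the first piece is positive at this point and the second is negative. The point then solves the true subproblem. For $z>0$, the same holds with the two indices and the two pieces exchanged.

Under this recursion the sign of $z$ alternates, so each $x_i$ receives the exponents $3/4$ and $7/4$ in turn. Hence
$$0<x_i^k\le\epsilon^{\gamma_k},\qquad\gamma_k=\tfrac34\big(\tfrac{21}{16}\big)^{\lfloor k/2\rfloor},\qquad z^k=(-1/6)^kz^0.$$
Since $\inf_{k\ge1}\gamma_k/k>0$, we can choose $\epsilon\in(0,1)$ with $\epsilon^{\gamma_k}\le36^{-k}$ for all $k\ge1$. Then $x_i^k<(z^k)^2$ at every step. By induction, the recursion is the ABPG iteration. It is regular and tends to the origin. ∎

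In particular, even the subsequential convergence theorem of [20] does not extend to $\ell_p$ kernels with arbitrary convex $g$. By Theorem 15, randomized ABPG solves this problem almost surely from almost every initial point.

## 6 Conclusion

We have extended the global convergence of ABPG from $g\equiv0$ and $\mathcal C^2$ kernels to nonsmooth convex $g$ and, for tame data, to kernels whose Hessian is unbounded along the iterates. For ridge kernels, regular sequences of the original method reach a stationary point when $g$ is polyhedral, and they can fail to do so otherwise. A random first trial step gives almost sure convergence to a stationary point for every semialgebraic kernel satisfying Assumptions 3 and 6.

Two questions remain open. We do not know whether deterministic ABPG has finite length for a general tame kernel together with an extended-valued $g$. We also do not know whether the $L$-smad property alone can replace Assumption 6 beyond the kernels of Example 7. Kernels with a restricted domain, such as entropies, are not treated here.
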